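\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Propagation of chaos for McKean-Vlasov equations with anticipating law
and bounded Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A McKean-Vlasov equation whose coefficients depend on the future law
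$P_{X(t+\delta)}$ is an It\^o equation. Its particle system is not, because the
future empirical measure anticipates every driving Brownian motion. We study
this system path by path, defining its stochastic integrals as limits, in a
H\"older sense, of dyadic left-point Riemann sums. The drift and the diffusion
coefficient are bounded, $\frac12$-H\"older in time, and Lipschitz in the state
and in the measure. For every $\delta>0$ and every horizon, the system almost
surely has a solution, and the empirical measures of all its solutions approach
the set of solutions of the adapted mean-field equation. For small $\delta$ we
obtain the rate $N^{-\gamma}$ for every $\gamma<1/(2d+8)$. The same holds for
all solutions of the Euler scheme with any dyadic step at most $T/N$. An example
shows that the particle system can almost surely have infinitely many solutions
for every $N$, however small $\delta$ is.
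\end{abstract}

\section{Introduction}

Since the work of Kac and McKean, a McKean-Vlasov stochastic differential
equation (SDE) has been understood as the limit of a large system of particles,
obtained by writing an empirical measure in place of the law; see Sznitman
\cite{Sz}. Agram \cite{Ag} introduced the equation with anticipating law
\begin{equation}\label{mv}
\left\{
\begin{array}{l}
dX(t)=b(t,X(t),P_{X(t+\delta)})dt+\sigma(t,X(t),P_{X(t+\delta)})dB(t),
\quad t\in[0,T],\\
X(0)=x_0\in\R^d,\qquad X(t)=X(T),\quad t\geq T,
\end{array}\right.
\end{equation}
and derived a maximum principle for its controlled version. It is proved there
that (\ref{mv}) is well posed when $\delta$ lies below a threshold determined by
the Lipschitz constant. It is also stressed that (\ref{mv}) does not anticipate
the Brownian motion, since the future law is deterministic.

We ask whether (\ref{mv}) is the mean-field limit of its particle system
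\begin{equation}\label{ps}
\left\{
\begin{array}{l}
dX^i(t)=b(t,X^i(t),\mu_X(t+\delta))dt+\sigma(t,X^i(t),\mu_X(t+\delta))dB^i(t),
\quad t\in[0,T],\\
X^i(0)=x_0,\qquad X^i(t)=X^i(T),\quad t\geq T,\qquad i=1,\dots,N,
\end{array}\right.
\end{equation}
where $\mu_X(t)$ is the empirical measure of $X^1(t),\dots,X^N(t)$. This system
does anticipate the noise, so the It\^o isometry behind the usual coupling proof
is not available. The obstacle is already visible in the Euler scheme with step
$h$, which is now an implicit system of equations. An integrand with the time
regularity of Brownian motion may contain a term
$\sqrt h\,\mathrm{sign}(B^i(t+h)-B^i(t))$, and such a term creates a drift of
order one. A solution is selected after the whole noise has been seen, so one
has to show that no solution creates such a drift.

We assume that $b$ and $\sigma$ are bounded, $\frac12$-H\"older in time, and
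Lipschitz in the state and in the $2$-Wasserstein distance. We use neither
differentiability nor ellipticity. A solution of (\ref{ps}) is a path for which
the dyadic left-point Riemann sums converge in the H\"older sense of Definition
\ref{def}. Our results are the following.

\begin{itemize}
\item For all $\delta$, $T$ and $N$, the system (\ref{ps}) almost surely has a
solution (Theorem \ref{exist}).

\item For all $\delta$ and $T$, and for $\gamma<1/(2d+8)$, outside an event of
probability $Ce^{-c(\log N)^2}$, the empirical flow of \emph{every} solution
satisfies the fixed point equation of (\ref{mv}) up to an error $CN^{-\gamma}$.
This also holds for the Euler scheme with any dyadic step $h\leq T/N$, with
constants independent of $h$ (Theorem \ref{main}).

\item Consequently, all solutions approach the set of solutions of (\ref{mv}).
If (\ref{mv}) has a unique solution, the particle paths approach independent
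copies of it, in quadratic mean over the particles. If $\delta$ is below a
threshold depending only on the constant $L$ in our assumptions, they do so at
rate $N^{-\gamma}$ (Corollary \ref{cor}).

\item The particle system has no threshold for uniqueness. For every $\delta>0$
there are coefficients with $L=1$ for which (\ref{mv}) has one solution, while
(\ref{ps}) almost surely has infinitely many for every $N$. Almost sure
existence can fail if $\sigma$ is Lipschitz but unbounded (Proposition
\ref{ex}).
\end{itemize}

The proof rests on a count. A general $\frac12$-H\"older path needs about
$\varepsilon^{-2}$ numbers to be described with accuracy $\varepsilon$, which is
just too many for a chaining argument. Once the noise is given, a solution needs
only about $\varepsilon^{-1}$ numbers per particle, because it is locally almost
affine in the noise. Each fixed description yields an It\^o integrand on short
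intervals, since the anticipated increments lie outside the interval of
integration. An induction over scales combines these two facts.

Equations with advanced arguments have been studied in the class of adapted
processes by Chen and Huang \cite{CH} and by Zheng and Zong \cite{ZZ}, and with
anticipated laws in discrete time by Wang \cite{Wa}. For anticipating initial or
boundary conditions, see Ocone and Pardoux \cite{OP}, Nualart and Pardoux
\cite{NP}, and Coutin, Friz and Victoir \cite{CFV}. The closest works to ours
are the pathwise theories of mean-field limits. Tanaka \cite{Ta} and Coghi,
Deuschel, Friz and Maurelli \cite{CDFM} treat additive noise, and Cass and Lyons
\cite{CL} allow interaction in the drift only. Bailleul, Catellier and Delarue
\cite{BCD} allow interaction in the diffusion coefficient and obtain the
classical rate. Their coefficient depends on the present law, and it must have
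two bounded derivatives in the state and a Lipschitz Lions derivative, among
other conditions. Rough equations with a delayed argument and smooth
coefficients are treated by Neuenkirch, Nourdin and Tindel \cite{NNT}. We have
found no earlier existence or convergence result for (\ref{ps}) with an
anticipating diffusion coefficient, even a smooth one.

Several of our tools are borrowed. Integration by left-point sums is in the
spirit of F\"ollmer \cite{Fo} and of Russo and Vallois \cite{RV}. Paths that are
locally affine in the noise are Gubinelli's controlled paths \cite{Gu}. The
induction over scales for Euler schemes and the telescoping comparison come from
Davie \cite{Da1}. Union bounds over discretised paths, as a way to reach
non-adapted solutions, are due to Davie \cite{Da2}, and Shaposhnikov \cite{Sh}
combined them with almost Lipschitz stochastic flows.

Section 2 contains the assumptions and the notion of solution. Section 3 gives
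the a priori estimate and existence, and Section 4 the mean-field limit. The
counterexamples are in Section 5. One moment estimate is left to the Appendix.

\section{Framework}

Let $B^1,B^2,\dots$ be independent $d$-dimensional Brownian motions on a
complete probability space $(\Omega,\mathcal F,P)$, and let $\|\cdot\|_p$ be the
norm of $L^p(\Omega)$. Fix $T,\delta>0$ and $x_0\in\R^d$. The space
$\cP_2(\R^d)$ of probability measures with finite second moment carries the
Wasserstein distance $W_2$. Matrices carry the Frobenius norm. The coefficients
$b$ and $\sigma$ map $[0,T]\times\R^d\times\cP_2(\R^d)$ to $\R^d$ and to
$\R^{d\times d}$.

\medskip
\noindent\textbf{Assumptions (H).} There is $L\geq1$ such that, for all
arguments,
\begin{enumerate}
\item $|b(t,x,\mu)|+|\sigma(t,x,\mu)|\leq L$;
\item for $f=b$ and for $f=\sigma$,
\[
|f(t,x,\mu)-f(t',x',\mu')|\leq L\big(|t-t'|^{1/2}+|x-x'|+W_2(\mu,\mu')\big).
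\]
\end{enumerate}
These assumptions are in force everywhere except in Proposition \ref{ex}(ii).

\medskip
A \emph{flow} is a bounded Borel map $\nu:[0,T]\to\cP_2(\R^d)$. Flows and paths
are always extended to $t\geq T$ by their value at $T$. We put
$D(\nu,\nu')=\sup_tW_2(\nu(t),\nu'(t))$. For a deterministic flow $\nu$, let
$\phi^{\nu,i}_{s,t}(y)$, $t\geq s$, be the solution of the It\^o equation
\[
dZ(t)=b(t,Z(t),\nu(t+\delta))dt+\sigma(t,Z(t),\nu(t+\delta))dB^i(t),
\qquad Z(s)=y.
\]
Set $X^{\nu,i}(t)=\phi^{\nu,i}_{0,t}(x_0)$ and
$(\Gamma\nu)(t)=P_{X^{\nu,1}(t)}$. The solutions of (\ref{mv}) correspond, through
their flows of laws, to the fixed points of $\Gamma$. The Burkholder-Davis-Gundy
(BDG) inequality, Gronwall's lemma and the exponential martingale inequality
give, for $p\geq2$ and uniformly in the flows,
\begin{align}
\Big\|\sup_{t\leq u\leq t'}|\phi^{\nu,i}_{s,u}(y)-\phi^{\nu,i}_{s,t}(y)|\Big\|_p
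&\leq C_p\sqrt{t'-t},\label{s1}\\
\Big\|\sup_{t\geq s}|\phi^{\nu,i}_{s,t}(y)-\phi^{\nu,i}_{s,t}(y')|\Big\|_p
&\leq C_p|y-y'|,\label{s2}\\
D(\Gamma\nu,\Gamma\nu')\leq\Big\|\sup_t|X^{\nu,i}(t)-X^{\nu',i}(t)|\Big\|_2
&\leq CD(\nu,\nu'),\label{s3}\\
P\Big(\sup_t|X^{\nu,i}(t)-x_0|>r\Big)&\leq Ce^{-cr^2}.\label{s4}
\end{align}

For an $N$-tuple $v=(v^1,\dots,v^N)$ of vectors or matrices, let
\[
|v|_N=\Big(\frac1N\sum_i|v^i|^2\Big)^{1/2},\qquad|v|_\infty=\max_i|v^i|,
\qquad\text{so that}\quad|v|_N\leq|v|_\infty\leq\sqrt N|v|_N.
\]
Products and integrals of $N$-tuples are taken particle by particle. Thus
$B=(B^1,\dots,B^N)$ and $\int f\,dB=(\int f^idB^i)_{i\leq N}$. We also write $x_0$
for $(x_0,\dots,x_0)$, and $X^\nu=(X^{\nu,i})_{i\leq N}$. For a bounded Borel
path $X:[0,T]\to(\R^d)^N$, with empirical flow $\mu_X$, we put
\[
|\!|\!|X|\!|\!|_N=\Big(\frac1N\sum_i\sup_t|X^i(t)|^2\Big)^{1/2},\qquad
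\sigma^i_X(t)=\sigma(t,X^i(t),\mu_X(t+\delta)),
\]
and we define $b_X$ in the same way. Recall that
$W_2(\mu_X(t),\mu_Y(s))\leq|X(t)-Y(s)|_N$.

Let $h_n=T2^{-n}$ and $[u]_n=h_n\lfloor u/h_n\rfloor$. Let $\cJ_n$ be the family
of the intervals $[kh_n,(k+1)h_n]$, $0\leq k<2^n$. Define
\begin{gather*}
e_n[X](t)=X(t)-x_0-\int_0^tb_X([u]_n)du-\int_0^t\sigma_X([u]_n)dB(u),\\
\err_{n,\theta}(X)=\sup_{0\leq s<t\leq T}
\frac{|e_n[X](t)-e_n[X](s)|_\infty}{(t-s+h_n)^\theta}.
\end{gather*}
The integral of a step function against $B$ is a finite sum. Hence these
quantities are defined for every $\omega$ and every $X$.

\begin{definition}\label{def}
Fix $\omega$, and let $X$ be a continuous path with $X(0)=x_0$. We say that $X$
solves the Euler scheme with step $h_n$, and write $X\in\cS^N_n(\omega)$, if
$e_n[X]=0$. We say that $X$ solves (\ref{ps}), and write
$X\in\cS^N_\infty(\omega)$, if $\err_{n,\theta}(X)\to0$ as $n\to\infty$ for every
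$\theta\in(0,1)$.
\end{definition}

\begin{remark}\label{ito}
Riemann sums of ordinary It\^o integrals converge in this sense. Suppose that
the integrands are adapted and $\frac12$-H\"older in every $L^p$. The error
$e_n$ of the Riemann sums then satisfies
$\|e_n(t)-e_n(s)\|_p\leq C_p(h_n|t-s|)^{1/2}$. Let $a<\frac12$. By Kolmogorov's
criterion and the Borel-Cantelli lemma, almost surely
$|e_n(t)-e_n(s)|\leq(h_n|t-s|)^a$ for all $s,t$ and all large $n$. For
$\frac12\leq\theta<2a$, the quotient defining $\err_{n,\theta}$ is then at most
$h_n^{2a-\theta}$.
\end{remark}

\section{Solvability of the anticipating particle system}

By Brownian scaling, which only changes $L$ and $\delta$, we take $T=1$ in the
proofs of Theorems \ref{exist} and \ref{main} and in the results leading to
them. Fix $\theta\in[\frac34,1)$ and an integer $\lambda\geq1$. We consider
integers $k_0,n,N$ with
\[
k_0\leq n,\qquad N\leq2^{\lambda k_0}.
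\]
In this section, $C$ and $c$ depend only on $d,L,\theta,\lambda$. We assume that
$k_0$ exceeds a threshold depending only on these parameters and on $\delta$. In
particular, $2h_{k_0}\leq\delta$.

\subsection{Templates}

Let $J=[s,s']\subset[0,1]$. A \emph{step integrand on $J$} is a step process $f$
on $[s,s')$, with deterministic jump times and values in $(\R^{d\times d})^N$,
which is adapted to the filtration
\[
\mathcal G_u=\sigma\big(B(v),\ v\leq u;\ \ B(v)-B(s'),\ v\geq s'\big),\qquad u\in J.
\]
On $J$, the process $B-B(s)$ is a Brownian motion for this filtration.

\begin{lemma}\label{gauss}
For every step integrand $f$ on $J=[s,s']$ and all $a,z>0$,
\[
P\Big(\sup_u|f(u)|_\infty\leq a,\quad
\sup_{t\in J}\Big|\int_s^tf\,dB\Big|_N>Ca\sqrt{|J|(1+z/N)}\Big)\leq e^{-z}.
\]
\end{lemma}

\begin{proof}
Replacing $f(u)$ by $0$ when $|f(u)|_\infty>a$, we may suppose that
$|f|_\infty\leq a$. Put $M(t)=\int_s^tf\,dB$. For a Euclidean unit vector
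$v\in\R^{Nd}$, the martingale $v\cdot M$ has quadratic variation at most
$a^2|J|$. Its supremum therefore exceeds $a\sqrt{2|J|w}$ with probability at most
$e^{-w}$. The unit sphere has a $\frac12$-net with at most $5^{Nd}$ points, and
$\sqrt N|M|_N\leq2\max_v v\cdot M$, where $v$ runs over the net. Take
$w=z+Nd\log5$.
\end{proof}

For $l\geq k_0$, consider the sets
\[
\Lambda_l=\{y\in x_0+h_l^2\Z^d:|y-x_0|\leq2^l\},\qquad
\Sigma_l=\{S\in h_l^2\Z^{d\times d}:|S|\leq L\}.
\]
Each has at most $e^{Cl}$ elements. A \emph{template of level $l$} is a random
path of the form
\[
A(t)=y_{[t]_l}+S_{[t]_l}\big(B(t)-B([t]_l)\big)\quad(t<1),\qquad
A(t)=y_1\quad(t\geq1),
\]
where the $y_s\in\Lambda_l^N$ and $S_s\in\Sigma_l^N$ are deterministic and are
indexed by the grid points $s$ of level $l$.

Let $k_0\leq j\leq l$, $J=[s,s']\in\cJ_j$ and $u\in[s,s')$. Then $A(u)$ is
$\mathcal G_u$-measurable. The value $A(u+\delta)$ is either deterministic or
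depends only on increments of $B$ after time $s+\delta-h_l\geq s'$. This gives
the following fact.
\begin{quote}
(T)\quad For $q\geq j$, the process $u\mapsto\sigma_A([u]_q)$ is a step integrand
on $J$. As $A$ ranges over the templates of level $l$, the restriction of $A$ to
$J\cup(J+\delta)$ ranges over at most $\exp(CNl2^{l-j})$ random paths.
\end{quote}

\begin{lemma}\label{event}
There is an event $\Omega(k_0,n)$, of probability at least $1-e^{-ck_0^2}$, on
which the following hold.
\begin{enumerate}
\item[(i)] $|B(t)-B(s)|_\infty\leq l\sqrt{h_l}$ whenever $l\geq k_0$,
$s,t\in[0,1]$ and $|t-s|\leq h_l$.
\item[(ii)] Let $k_0\leq j\leq l\leq n$, $J=[s,s']\in\cJ_j$ and
$q,q'\in\{2j,2j+1,n\}$. Let $A$ and $A'$ be templates, each of level $l$ or
$l+1$, and put $f(u)=\sigma_A([u]_q)-\sigma_{A'}([u]_{q'})$. If
$|f|_\infty\leq9Lh_l^\theta$ on $[s,s')$, then
\[
\sup_{t\in J}\Big|\int_s^tf\,dB\Big|_N\leq C\,l\,h_l^{\theta-1/2}h_j.
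\]
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) fails with probability at most $\sum_{l\geq k_0}CN2^le^{-cl^2}$, and
$N\leq2^{\lambda l}$. In (ii), for given $j$ and $l$, there are at most
$\exp(CNl2^{l-j})$ pairs $(J,f)$ by (T). Apply Lemma \ref{gauss} to each of them
with $a=9Lh_l^\theta$ and $z=CNl2^{l-j}+l^2$. Since $1+z/N\leq Cl^2h_j/h_l$, we
get the stated bound outside an event of probability at most
$\sum_{l\geq k_0}le^{-l^2}$.
\end{proof}

\subsection{A priori estimate}

In this subsection $\omega\in\Omega(k_0,n)$ is fixed, and $X$ is a continuous
path with $X(0)=x_0$. The arguments are deterministic. Put
\[
r_l(X)=\max_{J=[s,s']\in\cJ_l}\ \sup_{t\in J}
\big|X(t)-X(s)-\sigma_X(s)(B(t)-B(s))\big|_\infty.
\]
For $k_0\leq j\leq n$, we call $X$ \emph{$j$-regular} if $r_l(X)\leq h_l^\theta$
for all $l\in[j,n]$.

Let $X$ be $j$-regular and let $j\leq l\leq n$. An interval of length at most
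$h_l$ is covered by two intervals of $\cJ_l$. So Lemma \ref{event}(i) and (H)
give, for $|t-s|\leq h_l$,
\begin{equation}\label{osc}
|X(t)-X(s)|_\infty+|b_X(t)-b_X(s)|_\infty+|\sigma_X(t)-\sigma_X(s)|_\infty
\leq Cl\sqrt{h_l}.
\end{equation}
Summing over $\cJ_l$, and using that $k_0$ is large, we get
\begin{equation}\label{box}
\sup_t|X(t)-x_0|_\infty\leq2^l.
\end{equation}
At each grid point $s$ of level $l$, round the coordinates of $X(s)-x_0$ and of
$\sigma_X(s)$ towards zero to multiples of $h_l^2$. By (\ref{box}), this
selects a template $A_l$ of level $l$. At the given $\omega$ it satisfies
\begin{equation}\label{approx}
\sup_t|A_l(t)-X(t)|_\infty\leq2h_l^\theta,\qquad
\sup_t|\sigma_{A_l}(t)-\sigma_X(t)|_\infty\leq4Lh_l^\theta.
\end{equation}
The selection depends on $\omega$ and $X$. This is harmless, because Lemma
\ref{event} covers all templates at once.

\begin{lemma}\label{chain}
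Let $X$ be $j$-regular and let $q\leq n$.
\begin{enumerate}
\item[(a)] If $q\in\{2j,2j+1,n\}$ and $t\in J=[s,s']\in\cJ_j$, then
\[
\Big|\int_s^t\big(\sigma_X([u]_q)-\sigma_{A_j}([u]_q)\big)dB(u)\Big|_N
\leq Cjh_j^{\theta+1/2}.
\]
\item[(b)] If $q\in\{2j,2j+1\}$ and $t\in J=[s,s']\in\cJ_j$, then
\[
\Big|\int_s^t\big(\sigma_X([u]_n)-\sigma_X([u]_q)\big)dB(u)\Big|_N
\leq Cjh_j^{\theta+1/2}.
\]
\item[(c)] If $j-1\leq k\leq q$ and $t\in J=[s,s']\in\cJ_k$, then
\[
\Big|\int_s^t\big(\sigma_X([u]_q)-\sigma_X(s)\big)dB(u)\Big|_\infty\leq Cq^3h_k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write
\[
\sigma_X-\sigma_{A_j}=\sum_{l=j}^{q-1}(\sigma_{A_{l+1}}-\sigma_{A_l})
+(\sigma_X-\sigma_{A_q}).
\]
By (\ref{approx}), the term of index $l$ is bounded by $8Lh_l^\theta$. By Lemma
\ref{event}(ii), it contributes at most $Clh_l^{\theta-1/2}h_j$. The last term,
evaluated at $[u]_q$, is constant on each of $2^{q-j}$ intervals. By Lemma
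\ref{event}(i), it contributes at most
$2^{q-j}\cdot4Lh_q^\theta\cdot q\sqrt{h_q}=4Lqh_q^{\theta-1/2}h_j$. Finally,
$\sum_{l\geq j}lh_l^{\theta-1/2}\leq Cjh_j^{\theta-1/2}$.

(b) By (\ref{osc}) and (\ref{approx}), and since $q\sqrt{h_q}\leq(2j+1)h_j$,
\[
|\sigma_{A_j}([u]_n)-\sigma_{A_j}([u]_q)|_\infty
\leq8Lh_j^\theta+Cq\sqrt{h_q}\leq9Lh_j^\theta.
\]
Lemma \ref{event}(ii) with $l=j$ now gives the bound with $A_j$ in place of $X$.
We return to $X$ by applying (a) to $q$ and to $n$.

(c) The integrand equals
$\sum_{l=k}^{q-1}(\sigma_X([u]_{l+1})-\sigma_X([u]_l))$. The term of index $l$
vanishes on the left half of each interval of $\cJ_l$. On the right half it is
constant, and it is bounded by $Cl\sqrt{h_l}$, by (\ref{osc}) at level $l+1$. By
Lemma \ref{event}(i), it contributes at most $2^{l-k}Cl^2h_l=Cl^2h_k$. Sum over
$l$.
\end{proof}

Estimate (c) deteriorates as $q$ grows. Estimate (b) loses a factor $\sqrt N$
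when it is read in $|\cdot|_\infty$. Using (c) at coarse scales and (b) at fine
scales avoids both losses.

\begin{proposition}\label{apriori}
On $\Omega(k_0,n)$, every continuous path $X$ with $X(0)=x_0$ and
$\err_{n,\theta}(X)\leq\frac14$ is $k_0$-regular. Moreover,
\begin{equation}\label{rk}
r_k(X)\leq Ck^3h_k+2\err_{n,\theta}(X)h_k^\theta,\qquad k_0\leq k\leq n.
\end{equation}
\end{proposition}

\begin{proof}
Since $k_0$ is large, (\ref{rk}) implies $r_k(X)\leq h_k^\theta$. We prove
(\ref{rk}) by downward induction on $k$. For $t\in J=[s,s']\in\cJ_k$, the
expression defining $r_k(X)$ equals
\[
e_n[X](t)-e_n[X](s)+\int_s^tb_X([u]_n)du
+\int_s^t\big(\sigma_X([u]_n)-\sigma_X(s)\big)dB(u).
\]
The increment of $e_n[X]$ is at most $2\err_{n,\theta}(X)h_k^\theta$, and the
drift is at most $Lh_k$. If $k=n$, the last integral vanishes.

Let $k<n$, and suppose that $X$ is $(k+1)$-regular. Put $j=4\lambda k$ and
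$q=\min(n,2j)$. Split the last integrand into
\[
\sigma_X([u]_q)-\sigma_X(s)\qquad\text{and}\qquad
\sigma_X([u]_n)-\sigma_X([u]_q).
\]
By Lemma \ref{chain}(c), the first part contributes at most $Ck^3h_k$. The second
part vanishes unless $q=2j<n$. In that case $X$ is $j$-regular, and
$\sqrt N\leq2^{\lambda k/2}=h_j^{-1/8}$. By Lemma \ref{chain}(b), each interval
of $\cJ_j$ contributes, in $|\cdot|_\infty$, at most
\[
C\sqrt N\,jh_j^{\theta+1/2}\leq Cjh_j^{9/8}\leq Ch_j.
\]
There are $h_k/h_j$ such intervals in $J$, and (\ref{rk}) follows. The induction
hypothesis entered only through $(k+1)$-regularity, so the constant does not
grow from one step to the next.
\end{proof}

\subsection{Existence}

\begin{theorem}\label{exist}
Assume (H), and let $T,\delta>0$ and $N\geq1$ be arbitrary. Then
$\cS^N_n(\omega)\neq\emptyset$ for every finite $n$ and every $\omega$, and
$\cS^N_\infty(\omega)\neq\emptyset$ for almost every $\omega$.
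\end{theorem}

\begin{proof}
Choose, for each particle and each interval of $\cJ_n$, a drift vector and a
diffusion matrix of norm at most $L$. Integrating these step functions from
$x_0$ gives a path $X$. The values of $(b_X,\sigma_X)$ at the left endpoints form
a new choice of the same kind. This defines a continuous map of a compact convex
finite-dimensional set into itself. Brouwer's theorem gives a fixed point, and
hence some $X_n\in\cS^N_n(\omega)$.

Take $\theta=\frac34$ and $\lambda=1$. For each large $k_0$, the event
$\limsup_n\Omega(k_0,n)$ has probability at least $1-e^{-ck_0^2}$. So, for almost
every $\omega$, there is $k_0$ such that $\omega\in\Omega(k_0,n)$ for infinitely
many $n$. For these $n$, the path $X_n$ is $k_0$-regular by Proposition
\ref{apriori}. By (\ref{osc}) and the Arzel\`a-Ascoli theorem, a subsequence of
these paths converges uniformly to a continuous path $X$.

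Fix $q\geq2k_0$, put $j=\lfloor q/2\rfloor$, and let $n\geq q$ belong to the
subsequence. We bound the oscillation of $e=e_q[X_n]$ in $|\cdot|_\infty$ in two
ways. First, $e=e_q[X_n]-e_n[X_n]$. By Lemma \ref{chain}(b) and (\ref{osc}), its
oscillation on an interval of $\cJ_j$ is at most $C\sqrt Njh_j^{5/4}$. Second,
let $j\leq k\leq q$. By (\ref{rk}) and Lemma \ref{chain}(c), its oscillation on
an interval of $\cJ_k$ is at most $Cq^3h_k$.

If $t-s\geq h_j$, the first bound gives
$|e(t)-e(s)|_\infty\leq C\sqrt Njh_j^{1/4}(t-s)$. If $t-s<h_j$, apply the second
bound with the largest $k\leq q$ such that $h_k\geq t-s$. This gives
$|e(t)-e(s)|_\infty\leq Cq^3(t-s+h_q)$. Therefore, for every $\theta'\in(0,1)$,
\[
\err_{q,\theta'}(X_n)\leq C\sqrt Njh_j^{1/4}+Cq^3h_j^{1-\theta'}.
\]
For fixed $q$, the map $e_q[\cdot]$ is continuous in the uniform norm, so $X$
satisfies the same bound. Letting $q\to\infty$, we get
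$X\in\cS^N_\infty(\omega)$.
\end{proof}

\section{Propagation of chaos}

\subsection{Choice of scales}

Let $0<\gamma<1/(2d+8)$. Choose $\kappa\in(0,\frac1{20})$ so small that
$(\frac12-3\kappa)/\alpha\geq\gamma$, where $\alpha=d+4+(d+6)\kappa$. Put
\begin{gather*}
\theta=1-\kappa,\qquad m=\lfloor\alpha^{-1}\log_2N\rfloor,\qquad h=h_m,\qquad
k_0=\lfloor\kappa m\rfloor,\\
\rho=h^{-\kappa},\qquad Q=h^{-(d+2)-(d+1)\kappa}.
\end{gather*}
Constants may now depend on $d,L,\delta,\kappa$, and $N$ is large in terms of
these parameters. Then $N\leq2^{\lambda k_0}$ with
$\lambda=\lceil2\alpha/\kappa\rceil$, and
\begin{equation}\label{scales}
Q\leq N,\qquad Nh^{2+4\kappa}\geq Qh^{-\kappa},\qquad
h^{1/2-3\kappa}\leq CN^{-\gamma}.
\end{equation}
Fix a finite $n$ with $2^n\geq N$; note that $n\geq5m$. We call a continuous path
$X$ an \emph{approximate solution} if $X(0)=x_0$ and
$\err_{n,\theta}(X)\leq1/N$.

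\emph{With high probability} will mean outside an event of probability at most
$Ce^{-c(\log N)^2}$. The event may depend on $n$, but the constants do not. The
event $\Omega(k_0,n)$ holds with high probability, and we work on it. By
Proposition \ref{apriori} and (\ref{box}), every approximate solution is
$k_0$-regular, and its particles stay in the closed ball $\mathbb B$ with centre
$x_0$ and radius $\rho$. Let $\Pi$ be the nearest-point projection onto
$\mathbb B$.

We use Hoeffding's inequality in the following form. If $Z^1,\dots,Z^N$ are
independent and identically distributed in $[0,1]$, then
\begin{equation}\label{hoef}
\frac1N\sum_iZ^i\leq\E[Z^1]+h^{1+2\kappa}
\end{equation}
except with probability $\exp(-2Nh^{2+4\kappa})\leq\exp(-2Qh^{-\kappa})$. So,
with high probability, (\ref{hoef}) holds simultaneously for any given
collection of at most $e^{3Q}$ such families.

\subsection{Freezing the empirical flow}

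Let $\cN$ be the set of flows $\nu$ such that $\nu(t)=\nu([t]_{2m})$ for
$t\leq1$, and such that each $\nu(t)$ is the empirical measure of $N$ points of
$\mathbb B\cap(x_0+h\Z^d)$. Then
\[
\log|\cN|\leq Ch^{-2}(\rho/h)^d\log(N+1)\leq Q.
\]
For an approximate solution $X$, round $X([t]_{2m})$ towards $x_0$. By
(\ref{osc}), we obtain a flow $\nu_X\in\cN$ with
\begin{equation}\label{net}
D(\mu_X,\nu_X)\leq Cmh\leq h^\theta.
\end{equation}

For $\nu\in\cN$, $J=[s,s']\in\cJ_m$, $y\in\Lambda_m$ and $S\in\Sigma_m$, define
\begin{align*}
Y^i(\nu,J,y,S)=y&+\int_Jb(s,y,\nu(u+\delta))du\\
&+\int_J\sigma\big([u]_n,\,y+S(B^i([u]_n)-B^i(s)),\,\nu(u+\delta)\big)dB^i(u).
\end{align*}
This random variable depends on $B^i$ only. We say that $(\nu,J,y,S)$ is
\emph{compatible} if $|S-\sigma(u,y,\nu(u+\delta))|\leq h^{1/2-\kappa}$ for all
$u\in J$.

\begin{lemma}\label{freeze}
With high probability, the following holds for every approximate solution $X$
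and every $J=[s,s']\in\cJ_m$. Let $(y_s,S_s)$ be the data of the template $A_m$
selected by $X$. Then $(\nu_X,J,y^i_s,S^i_s)$ is compatible for each $i$, and the
$N$-tuple $Y_J=(Y^i(\nu_X,J,y^i_s,S^i_s))_{i\leq N}$ satisfies
\[
|y_{s'}-Y_J|_N\leq h^{3/2-2\kappa}.
\]
\end{lemma}

\begin{proof}
For $\nu\in\cN$ and a template $A$ of level $m$, put
\[
f^i_{A,\nu}(u)=\sigma^i_A([u]_n)-\sigma([u]_n,A^i([u]_n),\nu(u+\delta)).
\]
By (T), this is a step integrand on each $J\in\cJ_m$. Since $Q\leq N$, there are
at most $e^{CNm}$ of these integrands in all. Apply Lemma \ref{gauss} with
$a=4Lh^\theta$ and $z=CNm+m^2$. With high probability, each of them that is
bounded by $4Lh^\theta$ on $[s,s')$ satisfies
\begin{equation}\label{fbound}
\Big|\int_Jf_{A,\nu}\,dB\Big|_N\leq Cmh^{\theta+1/2}.
\end{equation}

Now take $A=A_m$ and $\nu=\nu_X$. By (\ref{approx}), (\ref{osc}) and
(\ref{net}),
\[
|f_{A,\nu}(u)|_\infty\leq LW_2\big(\mu_A([u]_n+\delta),\nu(u+\delta)\big)
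\leq L\big(2h^\theta+Cn\sqrt{h_n}+h^\theta\big)\leq4Lh^\theta,
\]
so (\ref{fbound}) applies. By (\ref{osc}) and (\ref{net}) again, for $u\in J$,
\[
|S^i_s-\sigma(u,y^i_s,\nu(u+\delta))|
+|b^i_X([u]_n)-b(s,y^i_s,\nu(u+\delta))|\leq Cm\sqrt h.
\]
This gives compatibility. Finally,
\begin{align*}
y_{s'}-Y_J={}&\big(y_{s'}-X(s')\big)+\big(X(s)-y_s\big)
+\big(e_n[X](s')-e_n[X](s)\big)\\
&+\int_J\big(b^i_X([u]_n)-b(s,y^i_s,\nu(u+\delta))\big)_{i\leq N}\,du\\
&+\int_J\big(\sigma_X([u]_n)-\sigma_A([u]_n)\big)dB(u)+\int_Jf_{A,\nu}\,dB.
\end{align*}
In $|\cdot|_N$, the first line is at most $Ch^2$ and the second is at most
$Cmh^{3/2}$. The third is at most $Cmh^{3/2-\kappa}$, by Lemma \ref{chain}(a) and
(\ref{fbound}). For large $N$ the sum is at most $h^{3/2-2\kappa}$.
\end{proof}

\subsection{Comparison with independent diffusions}

Let $\nu\in\cN$. We call the index $i$ \emph{good for $\nu$} if, for all
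$J=[s,s']\in\cJ_m$, $y,y'\in\Lambda_m$ and $S\in\Sigma_m$,
\begin{align}
|Y^i(\nu,J,y,S)-\phi^{\nu,i}_{s,s'}(y)|&\leq h^{3/2-2\kappa}
\quad\text{if $(\nu,J,y,S)$ is compatible},\label{g1}\\
\sup_{t\geq s'}|\phi^{\nu,i}_{s,t}(y)-\phi^{\nu,i}_{s',t}(y')|
&\leq h^{-\kappa}|\phi^{\nu,i}_{s,s'}(y)-y'|,\label{g2}\\
\sup_{t\in J}|X^{\nu,i}(t)-X^{\nu,i}(s)|&\leq h^{1/2-\kappa}.\label{g3}
\end{align}
These conditions involve only $B^i$ and adapted processes.

\begin{lemma}\label{good}
For each $\nu\in\cN$ and each $i$, the probability that $i$ is not good for
$\nu$ is at most $h^3$.
\end{lemma}

The proof uses ordinary It\^o calculus and is given in the Appendix. Since $\cN$
is finite, $X^{\nu_X}$ is well defined by substitution.

\begin{proposition}\label{compare}
With high probability, every approximate solution $X$ satisfies
\[
|\!|\!|X-\Pi X^{\nu_X}|\!|\!|_N\leq Ch^{1/2-3\kappa}.
\]
\end{proposition}

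\begin{proof}
By Lemma \ref{good} and (\ref{hoef}), with high probability, for every
$\nu\in\cN$ at most $2Nh^{1+2\kappa}$ indices are not good. We work on this event
and on the event of Lemma \ref{freeze}, and we take $\nu=\nu_X$.

Let $t$ be a grid point of level $m$. Since $y^i_0=x_0$,
\[
y^i_t-X^{\nu,i}(t)=\sum_{[s,s']\in\cJ_m,\ s'\leq t}
\big(\phi^{\nu,i}_{s',t}(y^i_{s'})-\phi^{\nu,i}_{s,t}(y^i_s)\big).
\]
If $i$ is good, we estimate each term by (\ref{g2}) and then by (\ref{g1}).
Between grid points we use (\ref{osc}) and (\ref{g3}). This gives
\[
\sup_t|X^i(t)-X^{\nu,i}(t)|\leq Ch^{1/2-\kappa}
+h^{-\kappa}\sum_{J=[s,s']\in\cJ_m}\big(|y^i_{s'}-Y^i_J|+h^{3/2-2\kappa}\big).
\]
The sum has $h^{-1}$ terms. By Minkowski's inequality and Lemma \ref{freeze},
the $N$-tuple of the right-hand sides has norm $|\cdot|_N$ at most
$Ch^{1/2-3\kappa}$.

Since $X^i(t)\in\mathbb B$, we have
$|X^i-\Pi X^{\nu,i}|\leq\min(|X^i-X^{\nu,i}|,2\rho)$. The indices that are not
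good therefore add at most $4\rho^2\cdot2h^{1+2\kappa}=8h$ to
$|\!|\!|X-\Pi X^\nu|\!|\!|_N^2$.
\end{proof}

\subsection{The mean-field limit}

In the next statement, $\Gamma\mu_X$ is the deterministic map $\Gamma$ evaluated
at the realised flow $\mu_X$.

\begin{theorem}[Propagation of chaos]\label{main}
Assume (H), let $T,\delta>0$, and let $0<\gamma<1/(2d+8)$. There are constants
$C,c>0$, depending only on $d,L,T,\delta,\gamma$, with the following property.
Let $N\geq1$, let $n\in\mathbb N\cup\{\infty\}$ satisfy $2^n\geq N$, and let
$\bar\nu$ be a deterministic flow. Outside an event of probability at most
$Ce^{-c(\log N)^2}$, every $X\in\cS^N_n$ satisfies
\begin{align}
D(\mu_X,\Gamma\mu_X)&\leq CN^{-\gamma},\label{m1}\\
|\!|\!|X-X^{\bar\nu}|\!|\!|_N&\leq C\big(N^{-\gamma}+D(\mu_X,\bar\nu)\big).
\label{m2}
\end{align}
\end{theorem}

\begin{proof}
By enlarging $C$, we may assume that $N$ is large. We first let $n$ be finite,
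and prove both bounds for all approximate solutions.

Partition $\mathbb B$ into at most $Q$ cells of diameter at most $\sqrt d\,h$.
Apply (\ref{hoef}) to the indicators of the events
$\{\Pi X^{\nu,i}(s)\in U\}$, where $\nu\in\cN$, $s$ is a grid point of level $m$,
and $U$ is a union of cells. There are at most $e^{3Q}$ such families. So, with
high probability and for all $\nu$ and $s$, the measures $\mu_{\Pi X^\nu}(s)$ and
$P_{\Pi X^{\nu,1}(s)}$ can be coupled so that a mass of at least
$1-h^{1+2\kappa}$ stays within its cell. Hence
\[
W_2^2\big(\mu_{\Pi X^\nu}(s),P_{\Pi X^{\nu,1}(s)}\big)
\leq dh^2+4\rho^2h^{1+2\kappa}\leq Ch.
\]
By (\ref{s4}), $W_2(P_{\Pi X^{\nu,1}(s)},(\Gamma\nu)(s))\leq Ch$. Together with
Proposition \ref{compare}, these bounds give
$W_2(\mu_X(s),(\Gamma\nu_X)(s))\leq Ch^{1/2-3\kappa}$ at the grid points. By
(\ref{osc}) and (\ref{s1}), the same holds at all times. By (\ref{s3}) and
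(\ref{net}), $D(\Gamma\nu_X,\Gamma\mu_X)\leq Ch^\theta$. In view of
(\ref{scales}), this proves (\ref{m1}).

Next apply (\ref{hoef}), for each $\nu\in\cN$, to
\[
Z^i=(2\rho)^{-2}\sup_t|\Pi X^{\nu,i}(t)-\Pi X^{\bar\nu,i}(t)|^2.
\]
By (\ref{s3}), with high probability,
\[
|\!|\!|\Pi X^\nu-\Pi X^{\bar\nu}|\!|\!|_N^2\leq CD(\nu,\bar\nu)^2+4h
\qquad\text{for all }\nu\in\cN.
\]
By (\ref{s4}), $\Pi X^{\bar\nu}=X^{\bar\nu}$ except with probability
$CNe^{-c\rho^2}$, and so with high probability. Take $\nu=\nu_X$. Proposition
\ref{compare} and (\ref{net}) now give (\ref{m2}).

It remains to treat $n=\infty$. For finite $n$, let $G_n$ be the event on which
we have just proved both bounds. The event $G=\limsup_nG_n$ has probability at
least $1-Ce^{-c(\log N)^2}$. Let $\omega\in G$ and $X\in\cS^N_\infty(\omega)$. By
Definition \ref{def}, $X$ is an approximate solution for all large $n$. For some
such $n$ we have $\omega\in G_n$, and so (\ref{m1}) and (\ref{m2}) hold.
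\end{proof}

\begin{corollary}\label{cor}
Assume (H), and let $T,\delta>0$. The set $\mathrm{Fix}(\Gamma)$ of flows of laws
of solutions of (\ref{mv}) is not empty. Fix a sequence
$n_N\in\mathbb N\cup\{\infty\}$ with $2^{n_N}\geq N$, and write
$\cS^N=\cS^N_{n_N}$. The following hold almost surely as $N\to\infty$.
\begin{enumerate}
\item[(i)] $\displaystyle\sup_{X\in\cS^N}\
\inf_{\nu\in\mathrm{Fix}(\Gamma)}D(\mu_X,\nu)\to0$.
\item[(ii)] Suppose that $\mathrm{Fix}(\Gamma)=\{\bar\nu\}$, so that the
$X^{\bar\nu,i}$ are independent copies of the solution of (\ref{mv}). Then
\[
\Delta_N:=\sup_{X\in\cS^N}
\big(D(\mu_X,\bar\nu)+|\!|\!|X-X^{\bar\nu}|\!|\!|_N\big)\to0.
\]
\item[(iii)] If $\delta\leq\delta_0:=1/(30L+20L^2)$, then (\ref{mv}) has a unique
solution, and $\Delta_N=O(N^{-\gamma})$ for every $\gamma<1/(2d+8)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The probabilities in Theorem \ref{main} are summable. So, almost surely,
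(\ref{m1}) and (\ref{m2}) hold for all large $N$ and all $X\in\cS^N$. By Theorem
\ref{exist}, almost surely no $\cS^N$ is empty.

By (\ref{s1}), (\ref{s4}) and the Arzel\`a-Ascoli theorem, the range of $\Gamma$
is relatively compact for $D$. Choose any $X_N\in\cS^N$. Every subsequence has a
further subsequence along which $\Gamma\mu_{X_N}$ converges to some flow $\nu$.
By (\ref{m1}), $\mu_{X_N}$ has the same limit, and $\Gamma\nu=\nu$ by (\ref{s3}).
This proves that $\mathrm{Fix}(\Gamma)$ is not empty, and it proves (i).
Assertion (ii) follows from (i) and (\ref{m2}).

For (iii) we use an exponential weight, as in \cite{Ag}. Put $K=3L+2L^2$ and
\[
D_K(\nu,\nu')^2=\sup_{t\leq T}e^{-5Kt}W_2^2(\nu(t),\nu'(t)).
\]
By It\^o's formula, $g(t)=\E[|X^{\nu,1}(t)-X^{\nu',1}(t)|^2]$ satisfies, for
almost every $t$,
\[
g'(t)\leq Kg(t)+KW_2^2(\nu(t+\delta),\nu'(t+\delta))
\leq Kg(t)+Ke^{5K(t+\delta)}D_K(\nu,\nu')^2.
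\]
Hence $D_K(\Gamma\nu,\Gamma\nu')^2\leq\frac14e^{5K\delta}D_K(\nu,\nu')^2$. For
$\delta\leq1/(10K)=\delta_0$, the factor is less than $\frac12$. So $\Gamma$ has
only one fixed point $\bar\nu$, and $D(\nu,\bar\nu)\leq CD(\nu,\Gamma\nu)$ for
every flow $\nu$. We conclude by (\ref{m1}) and (\ref{m2}).
\end{proof}

\begin{remark}
We do not claim that the exponent $1/(2d+8)$ is optimal. It cannot be replaced
by a number larger than $1/d$: for $b=0$ and $\sigma$ the identity, the law at
time $T$ has a bounded density, so its $W_2$-distance from any measure with $N$
atoms is at least $cN^{-1/d}$. When (\ref{mv}) has several solutions, we do not
claim that each of them is approached by solutions of (\ref{ps}).
\end{remark}

\section{Non-uniqueness and non-existence}

We finally show that the well-posedness theorem of \cite{Ag} for small $\delta$
has no counterpart for the particle system. This is why Theorem \ref{main} is
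stated for all solutions.

\begin{proposition}\label{ex}
Let $d=1$, $x_0=0$ and $b=0$, and let $T,\delta>0$ be arbitrary.
\begin{enumerate}
\item[(i)] There is a coefficient $\sigma$ satisfying (H) with $L=1$ such that
(\ref{mv}) has a unique solution, while $\cS^N_\infty$ is almost surely infinite
for every $N$.
\item[(ii)] There is an unbounded coefficient $\sigma(t,\mu)$, of linear growth
and $1$-Lipschitz in $\mu$, such that (\ref{mv}) has a unique solution, while
$\cS^N_\infty$ is empty on an event of positive probability for every $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\langle\mu\rangle$ denote the mean of $\mu$, and put
$\delta'=\min(\delta,T)$. For $j\geq1$, define
\[
\chi_j(t)=\sin\Big(\frac{j\pi(T-t)}{\delta'}\Big)I_{[T-\delta',T]}(t),\qquad
g_j=\frac1N\sum_{i=1}^N\int_0^T\chi_j\,dB^i.
\]
The $\chi_j$ are orthogonal, so the $g_j$ are independent centred Gaussian
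variables with variance $\delta'/(2N)$. Moreover,
$|\chi_j(t)-\chi_j(s)|\leq(2\pi j|t-s|/\delta')^{1/2}$. Wherever $\chi_j(t)\neq0$,
we have $\mu_X(t+\delta)=\mu_X(T)$.

In both examples, $\sigma$ depends only on $t$ and $\langle\mu\rangle$. Any
solution of (\ref{mv}) is a centred martingale. Hence (\ref{mv}) has exactly one
solution, obtained by setting $\langle\mu\rangle=0$ in $\sigma$.

(i) Let $\psi(v)=\max(1-|v-2|,0)$. Choose $j_0\geq1$ such that
$4^{-j}(2\pi j/\delta')^{1/2}\leq1$ for all $j\geq j_0$, and put
\[
\sigma(t,\mu)=\sum_{j\geq j_0}4^{-j}\psi(4^j\langle\mu\rangle)\chi_j(t).
\]
As functions of $\langle\mu\rangle$, the terms are supported in the disjoint
intervals $[4^{-j},3\cdot4^{-j}]$. So (H) holds with $L=1$.

Almost surely, $g_j>2$ for infinitely many $j\geq j_0$. For such a $j$, put
\[
v=\frac{g_j}{g_j-1}\in(1,2),\qquad X^i(t)=4^{-j}(v-1)\int_0^t\chi_j\,dB^i.
\]
Then $\langle\mu_X(T)\rangle=4^{-j}(v-1)g_j=4^{-j}v$. Since $\psi(v)=v-1$, it
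follows that $\sigma^i_X(t)=4^{-j}(v-1)\chi_j(t)$. Remark \ref{ito}, applied to
the countably many integrands $\chi_j$, shows that $X\in\cS^N_\infty$. Different
values of $j$ give different terminal means.

(ii) Put $\sigma(t,\mu)=(1+|\langle\mu\rangle|)\chi_1(t)$. Outside a null set,
the Riemann sums of $\int\chi_1dB^i$ converge to the Wiener integrals. There,
for any $X\in\cS^N_\infty$, the number $y=\langle\mu_X(T)\rangle$ satisfies
$y=(1+|y|)g_1$. This is impossible when $|g_1|\geq1$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{good}]
We drop the indices $\nu$ and $i$. Let $p\geq2$. We show that each single
inequality in (\ref{g1})--(\ref{g3}) fails with probability at most
$C_ph^{\kappa p}$.

For (\ref{g3}), this follows from (\ref{s1}) and Markov's inequality.

For (\ref{g2}), condition on the Brownian path up to time $s'$. After $s'$, the
two processes solve the same equation, starting from $\phi_{s,s'}(y)$ and from
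$y'$. They coincide if these points are equal. Otherwise we apply (\ref{s2}) and
Markov's inequality.

For (\ref{g1}), let $(\nu,J,y,S)$ be compatible. For $u\in J$, write
$\phi(u)=\phi_{s,u}(y)$ and $Z(u)=y+S(B(u)-B(s))$. Then
\[
\phi(u)-Z(u)=\int_s^ub(v,\phi(v),\nu(v+\delta))dv
+\int_s^u\big(\sigma(v,\phi(v),\nu(v+\delta))-S\big)dB(v).
\]
By compatibility, the last integrand is at most $L|\phi(v)-y|+h^{1/2-\kappa}$.
So (\ref{s1}) and the BDG inequality give
$\|\phi(u)-Z(u)\|_p\leq C_ph^{1-\kappa}$. Since $\sqrt{h_n}\leq h$, we also have
$\|Z(u)-Z([u]_n)\|_p\leq C_ph$. By (H), it follows that
\begin{align*}
\big\|\sigma([u]_n,Z([u]_n),\nu(u+\delta))-\sigma(u,\phi(u),\nu(u+\delta))\big\|_p
&\leq C_ph^{1-\kappa},\\
\big\|b(s,y,\nu(u+\delta))-b(u,\phi(u),\nu(u+\delta))\big\|_p&\leq C_ph^{1/2}.
\end{align*}
These are the two integrands in $Y(\nu,J,y,S)-\phi(s')$. Another use of the BDG
inequality gives $\|Y(\nu,J,y,S)-\phi(s')\|_p\leq C_ph^{3/2-\kappa}$, and
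Markov's inequality gives the claim.

There are at most $h^{-C}$ inequalities in (\ref{g1})--(\ref{g3}), with $C$
independent of $p$. Choose $p$ such that $\kappa p\geq C+4$. For large $N$, the
total probability is then at most $h^3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ag} N. Agram, Stochastic optimal control of McKean-Vlasov equations
with anticipating law, arXiv:1604.03582.

\bibitem{BCD} I. Bailleul, R. Catellier and F. Delarue, Propagation of chaos for
mean field rough differential equations, Ann. Probab. 49 (2021);
arXiv:1907.00578.

\bibitem{CL} T. Cass and T. Lyons, Evolving communities with individual
preferences, Proc. London Math. Soc. 110 (2015).

\bibitem{CH} L. Chen and J. Huang, Stochastic maximum principle for controlled
backward delayed system via advanced stochastic differential equation, J. Optim.
Theory Appl. 167 (2015).

\bibitem{CDFM} M. Coghi, J.-D. Deuschel, P. K. Friz and M. Maurelli, Pathwise
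McKean-Vlasov theory with additive noise, Ann. Appl. Probab. 30 (2020);
arXiv:1812.11773.

\bibitem{CFV} L. Coutin, P. Friz and N. Victoir, Good rough path sequences and
applications to anticipating stochastic calculus, Ann. Probab. 35 (2007).

\bibitem{Da1} A. M. Davie, Differential equations driven by rough paths: an
approach via discrete approximation, arXiv:0710.0772.

\bibitem{Da2} A. M. Davie, Uniqueness of solutions of stochastic differential
equations, Int. Math. Res. Not. (2007).

\bibitem{Fo} H. F\"ollmer, Calcul d'It\^o sans probabilit\'es, S\'eminaire de
Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 1981.

\bibitem{Gu} M. Gubinelli, Controlling rough paths, J. Funct. Anal. 216 (2004).

\bibitem{NNT} A. Neuenkirch, I. Nourdin and S. Tindel, Delay equations driven by
rough paths, Electron. J. Probab. 13 (2008).

\bibitem{NP} D. Nualart and E. Pardoux, Boundary value problems for stochastic
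differential equations, Ann. Probab. 19 (1991).

\bibitem{OP} D. Ocone and E. Pardoux, A generalized It\^o-Ventzell formula.
Application to a class of anticipating stochastic differential equations, Ann.
Inst. H. Poincar\'e Probab. Statist. 25 (1989).

\bibitem{RV} F. Russo and P. Vallois, Forward, backward and symmetric stochastic
integration, Probab. Theory Related Fields 97 (1993).

\bibitem{Sh} A. V. Shaposhnikov, Some remarks on Davie's uniqueness theorem,
Proc. Edinb. Math. Soc. 59 (2016).

\bibitem{Sz} A.-S. Sznitman, Topics in propagation of chaos, \'Ecole d'\'Et\'e de
Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math. 1464, Springer, 1991.

\bibitem{Ta} H. Tanaka, Limit theorems for certain diffusion processes with
interaction, in: Stochastic Analysis (Katata/Kyoto, 1982), North-Holland, 1984.

\bibitem{Wa} D. Wang, Solution to a McKean-Vlasov forward-backward stochastic
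difference equation and applications to optimal control with law-delay,
arXiv:2608.26424.

\bibitem{ZZ} S. Zheng and G. Zong, BSDEs and SDEs with time-advanced and
-delayed coefficients, arXiv:1701.05106.

\end{thebibliography}

\end{document}
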